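# A Short Proof of the Target Distribution Bounds for Sequential Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation decides which of a user's interactions become training targets for a generative recommender. Lee et al. (WSDM 2026) bounded the total variation distance between the resulting target distribution and the test distribution, both for three standard strategies and for their GenPAS sampler. We prove these bounds under the same assumptions and at the same confidence, using one sum of variances, Markov's inequality and the triangle inequality. The logarithmic factor in the original bounds disappears. The argument is a shortened form of the folklore second-moment method for learning distributions.

## 1 Introduction

A generative recommender learns to predict the next item from input–target pairs cut out of user histories. Taking more targets from each history supplies more data, but older targets may represent future behavior poorly.

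Lee et al. [1] quantify this trade-off. Their main theorem bounds the distance between the training and test target distributions by a bias term plus a sampling term. Bounds of this kind are usually proved in one of two ways. One applies an exponential tail bound to each item and takes a union bound over the catalog. The other computes variances and converts them to total variation with the Cauchy–Schwarz inequality [2, 3, 4]. *How much of this does the theorem need?*

It needs only the variances. Each interaction contains exactly one item, so a single bound controls the sum of the variances over the whole catalog, however large the catalog is. Markov's inequality then controls all items at once.

Our contributions are the following:

- **Short Proof.** A three-step argument covers every weighting of target positions. It uses no exponential moments, no union bound over items, and neither Jensen's nor the Cauchy–Schwarz inequality.
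- **Full Strength.** We recover the three bounds of [1] and their generalization to every recency exponent, in each case without the factor $\sqrt{\log|\mathcal I|}$.

The ingredients are classical. Section 4.3 says exactly what is saved, and Section 5 credits each idea.

## 2 Preliminaries

This section fixes the notation and describes each strategy by the weights it gives to positions.

### 2.1 Problem Setup

Let $\mathcal I$ be a finite set of items and $\mathcal U$ a set of $m$ users. User $u$ has a history $[i^{(u)}_1,\dots,i^{(u)}_n]$ with $n\ge2$, followed by a test target $i^{(u)}_{n+1}$. For distributions $p,q$ on $\mathcal I$, write
$$\mathrm{TV}(p,q)=\frac12\sum_{y\in\mathcal I}|p(y)-q(y)|.$$

### 2.2 Training Data Construction

The training target distribution $p_{\rm train}(y)$ is the fraction of training pairs, counted with multiplicity, whose target is $y$. If a fraction $w_k$ of each user's pairs has its target at position $k$, this distribution is
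$$p^w_{\rm train}(y)=\sum_{u\in\mathcal U}\sum_{k=1}^n\frac{w_k}{m}\,\mathbb 1\big[i^{(u)}_k=y\big].\tag{1}$$
All three strategies below have $w_1=0$.

**Last-Target (LT).** Only position $n$ is a target, so $w_n=1$.

**Multi-Target (MT).** Each position $k\ge2$ is a target once, so $w_k=\frac1{n-1}$.

**Slide-Window (SW).** Position $k$ is a target once for each of the $k-1$ windows ending just before it, so $w_k=\frac{2(k-1)}{n(n-1)}$.

## 3 Analysis of Target Distribution

We work in the model of [1].

**Assumption 1 (I.I.D. Users).** The tuples $(i^{(u)}_1,\dots,i^{(u)}_{n+1})$, for $u\in\mathcal U$, are independent and have a common law.

**Assumption 2 (Independent Items).** That law is a product $p_1\times\dots\times p_{n+1}$ of distributions on $\mathcal I$.

Let $\delta_k=\mathrm{TV}(p_k,p_{n+1})$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold simultaneously with probability at least $0.99$:*
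$$
\begin{aligned}
\mathrm{TV}(p^{\rm LT}_{\rm train},p_{n+1})&\le\delta_n+\frac{10|\mathcal I|}{\sqrt m},\\
\mathrm{TV}(p^{\rm MT}_{\rm train},p_{n+1})&\le\frac2n\sum_{k=2}^n\delta_k+\frac{15|\mathcal I|}{\sqrt{nm}},\\
\mathrm{TV}(p^{\rm SW}_{\rm train},p_{n+1})&\le\frac2{n^2}\sum_{k=2}^nk\,\delta_k+\frac{15|\mathcal I|}{\sqrt{nm}}.
\end{aligned}
$$

In each line, the first term is the bias from training on earlier positions, and the second is the sampling error.

The main theorem of [1, Section 4.1] gives these bounds up to constants, with each sampling term multiplied by $\sqrt{\log|\mathcal I|}$. Theorem 1 implies it, since that factor is at least $\sqrt{\log2}$ when $|\mathcal I|\ge2$, and all distances vanish when $|\mathcal I|=1$. Appendix A treats the generalization to GenPAS.

## 4 A Generalized Bound for Data Augmentation

We prove one bound for arbitrary weights and then substitute the three strategies.

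### 4.1 Bounding All Items at Once

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Fix nonnegative weights $w_1,\dots,w_n$ with sum $1$, and let $\sigma^2=\frac1m\sum_kw_k^2$. For any $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\mathrm{TV}(p^w_{\rm train},p_{n+1})\le\sum_{k=1}^nw_k\delta_k+\frac{|\mathcal I|\,\sigma}{2\sqrt\eta}.$$

*Proof.* Let $Z_y=p^w_{\rm train}(y)-\sum_kw_kp_k(y)$, the deviation of (1) from its mean. For each fixed $y$, the indicators in (1) are independent, so their variances add. Since each $p_k$ sums to $1$,
$$\mathbb E\sum_yZ_y^2=\sum_k\frac{w_k^2}{m}\sum_yp_k(y)\big(1-p_k(y)\big)\le\sigma^2.\tag{2}$$

By Markov's inequality, $\sum_yZ_y^2\le\sigma^2/\eta$ with probability at least $1-\eta$. On this event every $|Z_y|$ is at most $\sigma/\sqrt\eta$.

The triangle inequality then gives, for every $y$,
$$\big|p^w_{\rm train}(y)-p_{n+1}(y)\big|\le\sum_kw_k\big|p_k(y)-p_{n+1}(y)\big|+\frac{\sigma}{\sqrt\eta}.$$
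Sum over $y$ and divide by two. ∎

### 4.2 Recovering Existing Strategies

*Proof of Theorem 1.* LT has $w_n=1$ and $\sigma^2=1/m$. For $2\le k\le n$, the other two strategies satisfy
$$w_k^{\rm MT}=\frac1{n-1}\le\frac2n,\qquad w_k^{\rm SW}=\frac2n\cdot\frac{k-1}{n-1}\le\frac{2k}{n^2}\le\frac2n.$$
Hence both have $\sigma^2\le\frac1m\max_kw_k\le\frac2{nm}$.

Apply Theorem 2 to each strategy with $\eta=1/400$. The sampling term is then $10|\mathcal I|\sigma$, and $10\sqrt2<15$. The three failure probabilities add to less than $0.01$. ∎

### 4.3 Comparison with Existing Arguments

Lee et al. defer their proof to an online appendix, which we did not have access to. Their bound has the form produced by Hoeffding's inequality and a union bound over items, so we include that route below without attributing it to them.

The table lists what each route needs once it is adapted to the weights in (1) and to a fixed confidence. All of them treat the bias with the triangle inequality.

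| Route | Tools for the sampling term | Order of that term |
|---|---|---|
| Item-wise tail bounds | Hoeffding's lemma, exponential Markov inequality, union bound over items | $\lvert\mathcal I\rvert\,\sigma\sqrt{\log\lvert\mathcal I\rvert}$ |
| Expected $\ell_1$ error [2, 4] | Sum of variances, Jensen, Cauchy–Schwarz, Markov | $\sigma\sqrt{\lvert\mathcal I\rvert}$ |
| Expected squared $\ell_2$ error [3] | Sum of variances, Markov, Cauchy–Schwarz | $\sigma\sqrt{\lvert\mathcal I\rvert}$ |
| Section 4.1 | Sum of variances, Markov | $\lvert\mathcal I\rvert\,\sigma$ |

**What Is Saved.** Compared with the first route, the single line (2) replaces both the concentration inequality and the union bound over items. It also needs only pairwise independence of the interactions.

The third route is the shortest earlier argument we know, and the saving over it is modest. Our proof is a weighted version of that argument with one step removed. In place of Cauchy–Schwarz, we use only that a nonnegative term is at most the sum containing it.

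**What the Omitted Tools Buy.** Exponential moments give a logarithmic dependence on $1/\eta$, which affects only constants at the fixed confidence $0.99$. Cauchy–Schwarz gives a better dependence on the catalog size than [1] claims. On the event in our proof it yields $\sum_y|Z_y|\le\sigma\sqrt{|\mathcal I|/\eta}$. With that one extra line, the factor $|\mathcal I|$ can be replaced by $\sqrt{|\mathcal I|}$ in every theorem of this paper.

## 5 Related Work

We review the work behind the statement and behind each step of the proof.

**Data Augmentation for Recommendation.** The model, the bounds and the GenPAS sampler are due to Lee et al. [1]. Dang et al. [8] later studied empirically how splitting sequences changes the target distribution.

**Learning Discrete Distributions.** Summing the variances of empirical frequencies is folklore; see Canonne [2] and Waggoner [5]. The closest argument to ours is that of Garg et al. [3, Appendix A], who treat equally weighted, non-identically distributed samples. Bounding the largest coordinate error by a sum of moments and then applying Markov's inequality appears, for i.i.d. samples, in Kontorovich and Painsky [6].

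**Learning under Drift.** Mazzetto and Upfal [4] split the total variation error of a windowed empirical distribution into drift and sampling terms, and prove matching minimax lower bounds. We handle the bias as they do. Bounds combining weighted drift with the Euclidean norm of the weights appear in Mohri and Muñoz Medina [7].

## 6 Conclusions and Future Directions

The target distribution bounds of Lee et al. follow from one second-moment estimate, which holds for every weighting of positions. Independence enters only in (2). Extending the bounds to histories with dependent items therefore comes down to controlling the covariances that would appear in that line.

## A Generalization of Theorem 1

GenPAS samples a user, then a target position, then the start of the input. When all histories have length $n$, the user is uniform, and the choice of input does not affect the target. For a recency exponent $\beta\in\mathbb R$, the target distribution $p^\beta_{\rm train}$ induced on the given histories is therefore (1) with $w_1=0$ and
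$$w_k=\frac{(k-1)^\beta}{S}\quad(2\le k\le n),\qquad S=\sum_{j=1}^{n-1}j^\beta.$$
MT and SW are the cases $\beta=0$ and $\beta=1$, and LT is the limit $\beta\to\infty$.

Theorem 2 applies directly to these weights. However, the bound in [1, Appendix A] is written with $k^\beta$ in place of $(k-1)^\beta$, so we derive that form as well.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $C_\beta=1+\max\{1,2^{-\beta}\}$. With probability at least $0.99$,*
$$\mathrm{TV}(p^\beta_{\rm train},p_{n+1})\le C_\beta\,\frac{\sum_{k=1}^nk^\beta\delta_k+5|\mathcal I|\sqrt{\frac1m\sum_{k=1}^nk^{2\beta}}}{\sum_{k=1}^nk^\beta}.$$

*Proof.* Let $v_k=k^\beta/(S+n^\beta)$ for $1\le k\le n$. For $k\ge2$,
$$\frac{w_k}{v_k}=\Big(1-\frac1k\Big)^\beta+\frac{(n-n/k)^\beta}{S}.$$
The first term is at most $\max\{1,2^{-\beta}\}$. The second is at most $1$, because $1\le n-n/k\le n-1$ gives $(n-n/k)^\beta\le\max\{1,(n-1)^\beta\}\le S$. Thus $w_k\le C_\beta v_k$ for all $k$. Substitute this into Theorem 2 with $\eta=0.01$. ∎

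We have $C_\beta\le3$ for all $\beta\ge-1$, which covers every finite exponent in the search grid of [1]. If the sampler is instead defined with the weights $v_k$, Theorem 2 gives the same bound with $1$ in place of $C_\beta$.

For the weights $w_k$, the growth of $C_\beta$ as $\beta\to-\infty$ is unavoidable. Take $n=2$, let $p_1=p_3$ be a point mass, and let $p_2$ be a different point mass. The distance is then $1$, while the fraction in Theorem 3 tends to $1/(1+2^{-\beta})$ as $m\to\infty$.
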